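# The Exact Price of Universality in Simulation with a Fidelity Criterion

Claude

*Autonomous unpublished manuscript*

***Abstract*— An unknown memoryless source is to be simulated from $m$ training symbols. The $n$ output symbols should have maximal conditional entropy given the training data, while their law stays within distance $D$ of the source. Merhav and Weinberger found the limit $\bar\phi(D)$ of this entropy per symbol, with a scheme that meets the constraint asymptotically. We find the next term. If $n/m\to r\in[0,\infty]$ and the single-letter optimum is smooth and nondegenerate, the best universal performance is $\bar\phi(D)-\kappa/m+o(1/m)$. The constant $\kappa$ is given by a matrix boundary value problem, which has a closed-form solution for the divergence. It is attained by a feedback scheme that meets the constraint exactly, for all sources at once.**

## I. Introduction

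A simulator turns fair bits into data that imitate a given source. When the source is known, the limits of this task are well understood [1], [2].

In universal simulation, the source $P$ is seen only through a training sequence $X^m$. The basic version [3] asks for an output $Y^n$ that has exactly the law of the source and depends on $X^m$ as little as possible. Delay-limited and twice-universal versions appear in [4], [5]. In [6], Merhav and Weinberger allowed a generalized divergence $D$ between the two laws, and showed that the largest value of $H(Y^n|X^m)/n$ tends to a single-letter expression $\bar\phi(D)$. The full version [7] gives such expressions for several criteria. To our knowledge, these first-order results are the best available for the problem.

The value $\bar\phi(D)$ is also the optimum for a known source, so it does not show what ignorance of $P$ costs. In this work we determine that cost, and thereby strengthen both the converse and the direct theorem of [6].

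- At *regular* sources, defined below, the optimal loss per symbol is $\kappa/m+o(1/m)$, for every limiting ratio $n/m$. When $n=O(m)$, this determines the unnormalized conditional entropy to within $o(1)$, in place of $o(n)$.
- The optimal scheme meets the fidelity constraint with no error term, for all sources, once $m$ exceeds a threshold independent of the source. It attains $\bar\phi(D)$ at every source, regular or not. These two properties need only the continuity assumed in [6]. They also hold for the divergence, which is unbounded and so is not covered by that assumption.

For the divergence with $n$ proportional to $m$, independent sampling from the estimated optimal distribution turns out to be strictly suboptimal. The excess variability of such plug-in sampling is known in the study of synthetic data [8], and dependent outputs are also used in sample amplification [9]. Those works have different objectives.

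Our converse uses the integration by parts behind the van Trees inequality [10], and its almost-everywhere form is in the spirit of Le Cam's superefficiency theorem and of [11]. Our differential equations include the covariance equation of the Kalman–Bucy filter. The idea of steering an observer's filter is familiar from Kyle's trading model [12] and from control with information costs [13], [14].

## II. Notation and Problem Formulation

Logarithms are natural. Let $\mathcal P$ be the set of distributions on $\mathcal A=\{0,\dots,d\}$, $d\ge1$. We identify $Q\in\mathcal P$ with $(Q(1),\dots,Q(d))\in\mathbb R^d$ and write $e(a)$ for the point mass at $a$. We call $Q$ *positive* if it has full support. For such $Q$, let $J(Q)=-\nabla^2H(Q)$. Its inverse is the covariance matrix of $e(Y)$ for $Y\sim Q$. We write $I_d$ for the identity matrix, $\langle A,B\rangle=\operatorname{tr}A^TB$ and $|x|_G^2=x^TGx$. The letter $K$ denotes positive constants that may change from line to line.

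The sequence $X^m$ is i.i.d. with law $P$, and $\hat P$ is its empirical distribution. As in [6], random bits are unlimited, so a scheme is a channel from $X^m$ to $Y^n$ that does not depend on $P$. Put

$$b_i=\Pr\{Y_i=\cdot\,|X^m,Y^{i-1}\},\qquad u_i=\Pr\{Y_i=\cdot\,|Y^{i-1}\}=E[b_i|Y^{i-1}].$$

The function $b_i$ does not depend on $P$, whereas $u_i$ does. We abbreviate $\mathcal I=I(X^m;Y^n)$. For any positive distributions $\tilde u_j$ determined by $Y^{j-1}$,

$$I(X^m;Y^i)=\sum_{j\le i}ED(b_j\|u_j)=\sum_{j\le i}\big[ED(b_j\|\tilde u_j)-ED(u_j\|\tilde u_j)\big].\tag{1}$$

Let $\rho\ge0$ satisfy $\rho(P,P)=0$. We assume throughout that either $\rho$ is continuous on $\mathcal P\times\mathcal P$, or $\rho(P,Q)=D(Q\|P)$. The hypotheses of [6, Theorem 2] imply the first alternative. The distance of [6] between the source and the output is

$$\rho_n=\frac1n\sum_{i=1}^nE\rho(P,u_i).$$

Fix $D>0$. The fidelity requirement is:

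**C1.** $\rho_n\le D$ for every $P\in\mathcal P$.

By [6, Theorem 1], C1 implies $H(Y^n|X^m)\le n\bar\phi_P(D)$, where $\bar\phi_P$ is the upper concave envelope of $D\mapsto\max\{H(Q):\rho(P,Q)\le D\}$. Equivalently,

$$\bar\phi_P(D)=\max\{\alpha H(Q')+(1-\alpha)H(Q''):\ \alpha\rho(P,Q')+(1-\alpha)\rho(P,Q'')\le D\},\tag{2}$$

where the maximum is over $\alpha\in[0,1]$ and $Q',Q''\in\mathcal P$.

We let $m\to\infty$ and $n=n(m)\to\infty$ with $n/m\to r\in[0,\infty]$. Our goal is to minimize, subject to C1, the scaled loss

$$\delta_m(P)=m\Big[\bar\phi_P(D)-\frac1nH(Y^n|X^m)\Big].$$

## III. Main Result

Call $(P,D)$ *regular* if $P$ is positive and there are $\lambda>0$ and a positive, non-uniform $q\in\mathcal P$ such that:

**R1.** $\rho(P,q)=D$, and $q$ is the unique maximizer of $H(\cdot)-\lambda\rho(P,\cdot)$.

**R2.** $\rho$ is $C^3$ near $(P,q)$, and $G=J(q)+\lambda\nabla_Q^2\rho(P,q)$ is positive definite.

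Then $\bar\phi_P(D)=H(q)$. Let $\mathcal R$ be the set of $P$ for which $(P,D)$ is regular.

Regularity is automatic for smooth convex distances. Suppose that $\rho$ is convex in $Q$ and is $C^3$ at pairs of distinct positive distributions, as the divergence is. Then $\mathcal R$ contains every positive $P$ for which the uniform distribution violates the constraint. Indeed, Lagrange duality supplies $\lambda$, strict concavity of $H$ gives uniqueness and $G\succ0$, and the infinite slope of $H$ at the boundary makes $q$ positive.

At a regular pair, $g=\nabla_Q\rho(P,q)=\nabla H(q)/\lambda$ is nonzero. The equations $\nabla H=\lambda\nabla_Q\rho$ and $\rho=D$ therefore have a nonsingular Jacobian in $(q,\lambda)$, and their solution is locally a $C^2$ function of $(P,D)$. Under small perturbations the Lagrangian stays strictly concave in a fixed ball around $q$, and its maximum stays in that ball. Hence the regular pairs form an open set. With $q'(P)$ denoting the Jacobian of $P\mapsto q$, define

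$$A=J(q)^{1/2}q'(P)J(P)^{-1/2},\qquad M=J(q)^{-1/2}GJ(q)^{-1/2}.$$

*Lemma 1:* Let $0<r<\infty$. For every $d\times d$ matrix $A$ and every $M\succ0$, the system

$$\begin{gathered}\dot V=C^TC,\qquad \dot\Lambda=U^TMU,\qquad C+UV=A,\qquad MU=C\Lambda,\\ V(0)=0,\qquad \Lambda(r)^{-1}=I_d-V(r)\end{gathered}\tag{3}$$

has exactly one continuous solution on $[0,r]$ with $\Lambda(t)\succ0$. The solution is continuous in $(A,M)$, uniformly in $t$.

*Proof.* Put $L=\Lambda^{-1}$ and $Z=MU$. The algebraic equations become $C=ZL$ and $ZL+M^{-1}ZV=A$. If $My=\mu y$, the latter gives $y^TZ(L+V/\mu)=y^TA$. Thus $Z$ is a smooth function of $(A,M,V,L)$ for $V\succeq0$ and $L\succ0$.

Let the eigenvalues of $M$ lie in $[\mu_-,\mu_+]$, where $0<\mu_-\le1\le\mu_+$. Start the differential equations from $V(0)=0$ and any $L(0)\succ0$. Since $\dot L=-C^TM^{-1}C$, the matrix $L+V/\mu_-$ is nondecreasing and $L+V/\mu_+$ is nonincreasing. Hence

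$$\mu_-L(0)\preceq L(t)+V(t)\preceq\mu_+L(0).\tag{4}$$

It follows that $V$ and $Z$, and then $\Lambda$, stay bounded. Also $\Lambda\succeq\Lambda(0)$. The solution therefore extends to $[0,r]$.

Now take $L(0)=I_d$, replace $A$ by an arbitrary $A'$, and put $S(A')=L(r)+V(r)$. The map $A'\mapsto AS(A')^{1/2}$ is continuous, and it is bounded by (4). By Brouwer's theorem it has a fixed point $A'$. With $T=S(A')^{-1/2}$, replacing $(V,L,C,U)$ by $(TVT,TLT,CT,UT^{-1})$ gives a solution of (3).

For uniqueness, let $\Delta$ denote the difference between two solutions, the second of which is primed. Put $f=\langle\Delta\Lambda,\Delta V\rangle$. Then

$$\begin{aligned}\langle\Delta\dot\Lambda,\Delta V\rangle&=2\langle M\Delta U,\Delta(UV)\rangle-\langle M\Delta U,\Delta U(V+V')\rangle,\\ \langle\Delta\Lambda,\Delta\dot V\rangle&=2\langle\Delta(C\Lambda),\Delta C\rangle-\langle\Delta C,\Delta C(\Lambda+\Lambda')\rangle.\end{aligned}$$

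By (3), the first terms on the right cancel in the sum. So $\dot f\le-\langle\Delta C,\Delta C(\Lambda+\Lambda')\rangle$. But $f(0)=0$, and at $t=r$ we have $f=\operatorname{tr}(\Lambda\Lambda'^{-1}+\Lambda'\Lambda^{-1})-2d\ge0$. Hence $\Delta C=0$, and $C$ determines $V$, $L$ and $U$.

Finally, (4) confines $L(0)$ to a compact set of positive definite matrices. When $(A,M)$ converges, every limit point of $L(0)$ yields a solution of the limiting system. Continuity now follows from uniqueness. ∎

Define a number $\iota$ and a matrix $\Omega$ by

$$(\iota,\Omega)=\begin{cases}\big(\tfrac12\operatorname{tr}AA^T,\ 0\big),&r=0,\\[2pt] \big(-\tfrac1{2r}\ln\det(I_d-V(r)),\ \ \tfrac1r\int_0^rUVU^Tdt\big),&0<r<\infty,\\[2pt] \big(0,\ AA^T\big),&r=\infty,\end{cases}$$

and let

$$\kappa(P,r)=\iota+\tfrac12\operatorname{tr}(M\Omega).\tag{5}$$

Our first theorem shows that this loss cannot be avoided.

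*Theorem 1 (Converse):* Consider any sequence of schemes that satisfy C1 for all large $m$.

(a) For every $P_0\in\mathcal R$ and every neighborhood $\mathcal N$ of $P_0$,
$$\liminf_{m\to\infty}\ \sup_{P\in\mathcal N}\delta_m(P)\ge\kappa(P_0,r).$$

(b) For Lebesgue-almost every $P\in\mathcal R$, $\ \limsup_{m\to\infty}\delta_m(P)\ge\kappa(P,r)$.

*Discussion:* (i) We have $\kappa>0$ unless $A=0$. Differentiating $\rho(P,q(P))=D$ shows that $A\ne0$ whenever $\nabla_P\rho(P,q)\ne0$, which always holds for the divergence.

(ii) The two terms of (5) come from an exact decomposition. Let
$$\ell(Q)=H(q)-H(Q)+\lambda[\rho(P,Q)-D]\ge0.$$
Since $H(Y^n|X^m)=\sum_iEH(u_i)-\mathcal I$,

$$\delta_m(P)=\frac mn\,\mathcal I+\frac mn\sum_{i=1}^nE\ell(u_i)+m\lambda(D-\rho_n).\tag{6}$$

A universal scheme has to follow the sampling error $\hat P-P$. Its output then reveals part of this error, which costs $\iota$. The revealed part moves $u_i$ away from $q$, which costs $\frac12\operatorname{tr}(M\Omega)$.

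Both proofs use the following facts, which hold uniformly over compact sets of regular pairs. By R1 and R2, for all $Q\in\mathcal P$,

$$\ell(Q)\ge|Q-q|^2/K,\qquad \ell(Q)=\tfrac12|Q-q|_G^2+O(|Q-q|^3).\tag{7}$$

For all $b\in\mathcal P$ and all $u$ in a small ball around $q$,

$$D(b\|u)=\tfrac12|b-u|_{J(q)}^2+O\big(|b-u|^2(|b-q|+|u-q|)\big).\tag{8}$$

We normalize the variables as follows:

$$\xi=\sqrt m\,J(P)^{1/2}(\hat P-P),\qquad \xi_i=E[\xi|Y^i],$$
$$v_i=\sqrt m\,J(q)^{1/2}(b_i-u_i),\qquad w_i=\sqrt m\,J(q)^{1/2}(u_i-q).$$

The vector $\xi$ has mean zero, covariance $I_d$, and bounded moments of every order. For $0<r<\infty$, a subscript $i$ on a matrix function denotes its value at $t=ri/n$. The time step is thus $(1+o(1))/m$.

*Lemma 2:* Uniformly over all schemes, all $i\le n$, and compact sets of positive $P$ and of matrices $\Gamma\succ0$,

$$2I(X^m;Y^i)\ge\ln\det\Gamma+d-E|\xi-\xi_i|_\Gamma^2-o(1).$$

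In particular, $\Gamma=I_d$ gives $E|\xi_i|^2\le2\mathcal I+o(1)$.

*Proof.* Let $f(x,y)=\frac12\min(|x|^2,R)-\frac12|x-y|_\Gamma^2$. Applying the Donsker–Varadhan inequality for each value of $Y^i$ gives

$$I(X^m;Y^i)\ge Ef(\xi,\xi_i)-\ln\sup_yEe^{f(\xi,y)}.$$

For fixed $R$, the functions $e^{f(\cdot,y)}$ are uniformly bounded and uniformly Lipschitz. Their standard Gaussian means are at most $(\det\Gamma)^{-1/2}$. By the central limit theorem, which is uniform in $P$ here, the supremum is at most $(\det\Gamma)^{-1/2}+o(1)$. Also, $E\min(|\xi|^2,R)\ge d-K/R$. Let $m\to\infty$ and then $R\to\infty$. ∎

*Proof of Theorem 1.* We prove the following claim. Let a measurable set $F$ meet every neighborhood of $P_0\in\mathcal R$ in positive measure, and suppose that $\sup_F\delta_m\le c$ for infinitely many $m$. Then $c\ge\kappa(P_0,r)$.

Part (a) follows by taking $F=\mathcal N$. For (b), let $F_{c,k}=\{P\in\mathcal R:\delta_m(P)\le c\text{ for all }m\ge k\}$, with $c$ rational. A source that violates (b) lies in some $F_{c,k}$ with $c<\kappa(P,r)$. By the claim, it has a neighborhood that meets $F_{c,k}$ in a null set. Such points of $F_{c,k}$ form a null set, and there are countably many pairs $(c,k)$.

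To prove the claim, restrict $m$ to the given subsequence, and evaluate $A$, $M$ and the solution of (3) at $P_0$.

*Step 1: A prior that makes the sampling error unpredictable.* Draw $P$ from a fixed density $\pi$ with compact support in $\mathcal R$. Then

$$E\big|E[\xi|X^m]\big|=\sum_{x^m}\Big|\int\pi(P)P(x^m)\,\xi\,dP\Big|.$$

We have $P(x^m)\xi=m^{-1/2}J(P)^{-1/2}\nabla_PP(x^m)$. For smooth $\pi$, integration by parts shows that the sum is $O(m^{-1/2})$. Replacing $\pi$ by $\pi'$ changes it by at most $\sqrt d\,\|\pi-\pi'\|_1$, so it tends to zero for every $\pi$. Since fourth moments are bounded,

$$E\big|E[\xi|X^m]\big|^2\to0.\tag{9}$$

Now let $P$ be uniform on the intersection of $F$ with a ball around $P_0$, whose radius shrinks to zero so slowly that (9) still holds. For the rest of this proof, $u_i$, $\xi_i$ and $\mathcal I$ are defined conditionally on $P$, and $\mathcal I$ and all expectations are averaged over $P$. By (6) and C1,

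$$\mathcal I+\sum_iE\ell(u_i)\le cn/m.\tag{10}$$

Pinsker's inequality, (1) and (7) then give

$$\frac1n\sum_iE\big(|v_i|^2+|w_i|^2\big)\le K.\tag{11}$$

Let $\tilde q$ be a $C^2$ function on $\mathcal P$ that agrees with $q(\cdot)$ near $P_0$, and put $\theta_i=\sqrt m\,(b_i-\tilde q(\hat P))$. By Taylor's formula, $v_i+w_i-J(q)^{1/2}\theta_i-A\xi\to0$ in $L^2$. Thus $\frac1n\sum_iE|\theta_i|^2\le K$.

The vector $\theta_i$ is a function of $(X^m,Y^n)$ alone. Moreover, $E[\xi|X^m,Y^n]=E[\xi|X^m]$, because the scheme does not depend on $P$. Since $J(q)$ tends to a constant matrix, (9) and the Cauchy–Schwarz inequality yield, for any bounded deterministic matrices $Z_i$,

$$\frac1n\sum_iE[(v_i+w_i)^TZ_i\xi]=\frac1n\sum_i\langle Z_i,A\rangle+o(1).\tag{12}$$

*Step 2: Linear lower bounds on the two costs.* For any random vectors $\zeta_i$ with bounded fourth moments,

$$\frac{2m}n\sum_iE\ell(u_i)\ge\frac1n\sum_iE\big[2w_i^TM\zeta_i-|\zeta_i|_M^2\big]-o(1),\tag{13}$$

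$$\frac{2m}n\,\mathcal I\ge\frac1n\sum_iE\big[2v_i^T\zeta_i-|\zeta_i|^2\big]-o(1).\tag{14}$$

To see this, consider the event $|b_i-q|+|u_i-q|\le m^{-1/4}$. On it, (7) and (8) give $2m\ell(u_i)=(1+o(1))|w_i|_M^2$ and $2mD(b_i\|u_i)=(1+o(1))|v_i|^2$. We complete the square, and the errors are negligible by (11). The complementary events have average probability $O(m^{-1/2})$, again by (11). By Hölder's inequality they contribute $o(1)$ to the right-hand sides, and their contribution to the left-hand sides is nonnegative.

We also need the innovations $\nu_i=m^{-1/2}J(q)^{1/2}(e(Y_i)-u_i)$. Given $P$, they are martingale differences with respect to $\{Y^i\}$, and

$$E[\nu_i|P,X^m,Y^{i-1}]=\frac{v_i}m,\qquad \frac1n\sum_i\big\|mE\nu_i\nu_i^T-I_d\big\|\le\frac Kn\sum_iE|u_i-q|\to0.\tag{15}$$

*Step 3: The cases $r=0$ and $r=\infty$.* If $r=0$, then $\mathcal I\to0$ by (10), and $\max_iE|\xi_i|^2\to0$ by Lemma 2. Hence
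$$\frac1n\sum_iE[w_i^TA\xi]=\frac1n\sum_iE[w_i^TA\xi_{i-1}]\to0.$$
Using (12) with $Z_i=A$ and (14) with $\zeta_i=A\xi$, we get $2c\ge\operatorname{tr}AA^T$.

If $r=\infty$, then $E|\sum_i\nu_i|^2\le Kn/m$ and (15) give
$$\frac1n\sum_iE[v_i^TMA\xi]=\frac mnE\Big[\Big(\sum_i\nu_i\Big)^TMA\xi\Big]=O\big(\sqrt{m/n}\big).$$
Using (12) with $Z_i=MA$ and (13) with $\zeta_i=A\xi$, we get $2c\ge\operatorname{tr}(MAA^T)$.

*Step 4: The case $0<r<\infty$.* Let $Z=MU=C\Lambda$. Since $\{\xi_i\}$ is a martingale with $\xi_0=0$,

$$E|\xi_n|_{\Lambda(r)}^2=\sum_iE|\xi_i-\xi_{i-1}|_{\Lambda_i}^2+\sum_iE|\xi_{i-1}|_{\Lambda_i-\Lambda_{i-1}}^2.$$

In the first sum, use $|x|_\Lambda^2\ge2y^T\Lambda x-|y|_\Lambda^2$ with $y=C_i^T\nu_i$. By (15),
$$E[\nu_i^TZ_i(\xi_i-\xi_{i-1})]=E[\nu_i^TZ_i\xi]=\tfrac1mE[v_i^TZ_i\xi].$$
In the second sum, use $\dot\Lambda=U^TMU$. With the covariance estimate in (15), we obtain

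$$E|\xi_n|_{\Lambda(r)}^2\ge\frac1m\sum_i\Big\{2E[v_i^TZ_i\xi]-\langle Z_i,C_i\rangle+E|U_i\xi_{i-1}|_M^2\Big\}-o(1).$$

Next, (13) with $\zeta_i=U_i\xi_{i-1}$ gives

$$2\sum_iE\ell(u_i)\ge\frac1m\sum_i\Big\{2E[w_i^TZ_i\xi]-E|U_i\xi_{i-1}|_M^2\Big\}-o(1).$$

Finally, Lemma 2 with $\Gamma=\Lambda(r)$ gives

$$2\mathcal I\ge\ln\det\Lambda(r)+d-\operatorname{tr}\Lambda(r)+E|\xi_n|_{\Lambda(r)}^2-o(1).$$

Add these three inequalities and apply (10) and (12). In the limit,

$$2cr\ge\ln\det\Lambda(r)+d-\operatorname{tr}\Lambda(r)+\int_0^r\big(\langle Z,A\rangle+\langle Z,A-C\rangle\big)dt.$$

By (3), $\langle Z,A\rangle=\langle C\Lambda,C\rangle+\langle MU,UV\rangle=\frac d{dt}\langle\Lambda,V\rangle$, whose integral is $\operatorname{tr}\Lambda(r)-d$. Also, $\langle Z,A-C\rangle=\operatorname{tr}(MUVU^T)$. The right-hand side therefore equals $2r\kappa(P_0,r)$, which proves the claim and the theorem. ∎

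*Theorem 2 (Direct):* There is a sequence of schemes, not depending on $P$, such that:

(a) C1 holds for all sufficiently large $m$;

(b) $H(Y^n|X^m)/n\to\bar\phi_P(D)$ for every $P\in\mathcal P$;

(c) uniformly on compact subsets of $\mathcal R$,
$$\frac1nH(Y^n|X^m)=\bar\phi_P(D)-\frac{\kappa(P,r)}m+o\Big(\frac1m\Big).$$

The scheme starts from $q(\hat P)$, shifted by $O(1/m)$ to enforce C1. It records the random fluctuations of its own output and feeds them back into the law of the next symbol. Away from $\mathcal R$ it falls back on a coarse mode with a safety margin, which for continuous $\rho$ is the quantization and time-sharing method of [6].

*Proof.* Fix a compact set $\mathcal K\subset\mathcal R$, possibly empty, and let $\mathcal K^\tau$ denote its closed $\tau$-neighborhood. Choose $\tau>0$ with $\mathcal K^{3\tau}\subset\mathcal R$. Let $\eta\in(0,D/3)$ be so small that $(P,D')$ is regular for all $P\in\mathcal K^{3\tau}$ and $D'\in[D-\eta,D]$. Take a smooth function $P\mapsto D_P\in[D-\eta,D]$ that equals $D$ near $\mathcal K$ and $D-\eta$ outside $\mathcal K^\tau$.

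In Steps 1–4, all single-letter quantities refer to the pair $(P,D_P)$, and derivatives of $q$ are those of $P\mapsto q(P,D_P)$. On $\mathcal K$ this changes nothing.

*Step 1: The scheme.* On $\mathcal K^{3\tau}$ define the continuous function

$$\gamma(P)=\frac12\sum_{k=1}^dg_k\operatorname{tr}\big(J(P)^{-1}\nabla^2q_k\big)+\frac1{2\lambda}\operatorname{tr}\big((M-I_d)\Omega\big),$$

where $g_k$ and $q_k$ are the coordinates of $g$ and $q$.

*Fine mode* is used if $\hat P\in\mathcal K^{3\tau}$. Let

$$\hat q=q(\hat P)-\frac{\gamma(\hat P)+\eta}m\cdot\frac{g(\hat P)}{|g(\hat P)|^2}.$$

If $r\in\{0,\infty\}$, take $b_i=\hat q$. Otherwise put $\Sigma=I_d-V$ and $B=C\Sigma^{-1}$, noting that $\Sigma(t)\succeq\Lambda(r)^{-1}\succ0$. Starting from $N_0=0$, draw $Y_i$ from $b_i$, where

$$\begin{aligned}b_i&=\hat q+m^{-1/2}\hat J^{-1/2}(\hat U_i-\hat A)[N_{i-1}],\\ N_i&=N_{i-1}+m^{-1/2}\hat B_i^T\hat J^{1/2}(e(Y_i)-b_i).\end{aligned}\tag{16}$$

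Here hats on matrices denote evaluation at $\hat P$, with $\hat J=J(q(\hat P))$, and $[x]=x\,1\{|x|\le m^{1/8}\}$. We always have $|b_i-q(\hat P)|\le Km^{-3/8}$, so $b_i$ is a positive distribution for large $m$.

*Coarse mode* is used if $\hat P\notin\mathcal K^{3\tau}$, and there we set $N_i=0$. For the divergence, let every $b_i$ be the maximizer of $H(Q)$ subject to $D(Q\|\hat P)\le D-\eta$. For continuous $\rho$, partition $\mathcal P$ into finitely many cells, on each of which $\rho(\cdot,Q)$ varies by at most $\eta$ for all $Q$. Let $P'$ be a fixed representative of the cell of $\hat P$, and let $(\alpha,Q',Q'')$ attain $\bar\phi_{P'}(D-2\eta)$ in (2). Take $b_i=Q'$ for $i\le\alpha n$ and $b_i=Q''$ afterwards.

In both modes, uniformly over all realizations,

$$\frac1n\sum_iH(b_i)\ge\bar\phi_{\hat P}(D-3\eta)-o(1),\qquad \frac1n\sum_i\rho(\hat P,b_i)\le D_{\hat P}+o(1).\tag{17}$$

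*Step 2: Information and fluctuations for $P\in\mathcal K^{2\tau}$.* All estimates in this step and the next are uniform in $P\in\mathcal K^{2\tau}$ and in $i$. We write $o_2(\epsilon)$ for a random vector whose $L^2$ norm is $o(\epsilon)$.

Coarse mode has probability at most $Ke^{-m/K}$. When (16) is used, $N_i$ is, given $X^m$, a zero-mean martingale with $O(m)$ increments of size $O(m^{-1/2})$. By Azuma's inequality its moments are bounded, and $[N_i]\ne N_i$ with probability smaller than any power of $1/m$. Put $\beta_i=v_i+w_i=\sqrt m\,J(q)^{1/2}(b_i-q)$. Expanding $q(\hat P)$ to first and to second order gives, respectively,

$$\beta_i=A\xi+(U_i-A)N_{i-1}+o_2(1),\qquad E|\beta_i|^4\le K,\tag{18}$$

$$m\,g^T(Eb_i-q)=-\eta-\frac1{2\lambda}\operatorname{tr}\big((M-I_d)\Omega\big)+o(1).\tag{19}$$

The feedback term in (18) is absent if $r\in\{0,\infty\}$. We now show that

$$\frac mn\,\mathcal I\to\iota,\qquad \frac1n\sum_iEw_iw_i^T\to\Omega.\tag{20}$$

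*Case $r=0$.* By (1) with $\tilde u_i=q$, together with (8) and (18),
$$\frac{2m}n\,\mathcal I=\operatorname{tr}AA^T-\frac1n\sum_iE|w_i|^2+o(1).$$
Thus $\mathcal I\to0$. By Lemma 2, $w_i=E[\beta_i|Y^{i-1}]=A\xi_{i-1}+o_2(1)=o_2(1)$, and (20) follows.

*Case $r=\infty$.* Let $\tilde u_i=q$ for $i\le m$. For $i>m$, let $\tilde u_i$ be the projection of the empirical distribution of $Y^{i-1}$ onto a small closed ball of fixed radius around $q$. Except on a set of training sequences of probability at most $Ke^{-m/K}$, the output is conditionally i.i.d. with a law $\hat q$ in that ball. Hence
$$E|b_i-\tilde u_i|^2\le K/\max(i,m)+Ke^{-m/K},$$
and the sum over $i$ is $o(n/m)$. By (1) and (8), $\mathcal I=o(n/m)$. Since $E|b_i-u_i|^2\le E|b_i-\tilde u_i|^2$, we also have $\frac1n\sum_iE|v_i|^2\to0$. With (18), this gives (20).

*Case $0<r<\infty$.* Let $\epsilon_j=m^{-1/2}J(q)^{1/2}(e(Y_j)-b_j)$ and $N_i^0=\sum_{j\le i}B_j^T\epsilon_j$. The $\epsilon_j$ are martingale differences given $X^m$, and $E\epsilon_j\epsilon_j^T=(I_d+o(1))/m$. By orthogonality and the continuity in Lemma 1, $N_i=N_i^0+o_2(1)$.

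The vector $N_i^0$ is uncorrelated with $\xi$. Since $\frac d{dt}\Sigma^{-1}=B^TB$, its covariance is $\Sigma_i^{-1}-I_d+o(1)$. Define
$$\chi_i=V_i\xi+\Sigma_iN_i^0.$$
Then $\chi_i$ has covariance $V_i+o(1)$, and $\xi-\chi_i=\Sigma_i(\xi-N_i^0)$ has covariance $\Sigma_i+o(1)$. Using $C+UV=A$, we rewrite (18) as

$$\beta_i=U_i\chi_{i-1}+B_i(\xi-\chi_{i-1})+o_2(1).\tag{21}$$

We next show that $\chi_i$ is nearly a function of $Y^i$. By $\dot V=C^TC$ and (21),

$$\begin{aligned}\chi_i-\chi_{i-1}&=(V_i-V_{i-1})(\xi-N_{i-1}^0)+C_i^T\epsilon_i\\ &=C_i^T\big(\epsilon_i+\beta_i/m-U_i\chi_{i-1}/m\big)+o_2(1/m).\end{aligned}$$

The vector $\epsilon_i+\beta_i/m=m^{-1/2}J(q)^{1/2}(e(Y_i)-q)$ is a function of $Y_i$. Let $\tilde\chi_i$ obey the same recursion without the error term, with $\tilde\chi_0=0$. Then $\tilde\chi_i$ is a function of $Y^i$. The $L^2$ distances $h_i=\|\chi_i-\tilde\chi_i\|_2$ satisfy $h_i\le(1+K/m)h_{i-1}+o(1/m)$. As $n=O(m)$, it follows that $\tilde\chi_i=\chi_i+o_2(1)$. Since $\chi_i$ has bounded fourth moments, also $[\tilde\chi_i]=\chi_i+o_2(1)$.

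Apply (1) with $\tilde u_j=q+m^{-1/2}J(q)^{-1/2}U_j[\tilde\chi_{j-1}]$. The remainder in (8) has mean $O(m^{-9/8})$. By (21),

$$2I(X^m;Y^i)\le\frac1m\sum_{j\le i}\operatorname{tr}(B_j\Sigma_jB_j^T)+o(1)=-\ln\det\Sigma_i+o(1).\tag{22}$$

On the other hand, the orthogonality property of conditional expectation gives
$$E|\xi-\xi_i|_{\Sigma_i^{-1}}^2=d+o(1)-E|\xi_i-\tilde\chi_i|_{\Sigma_i^{-1}}^2.$$
So Lemma 2 with $\Gamma=\Sigma_i^{-1}$ yields

$$2I(X^m;Y^i)\ge-\ln\det\Sigma_i+E|\xi_i-\tilde\chi_i|_{\Sigma_i^{-1}}^2-o(1).\tag{23}$$

Together, (22) and (23) show that $2\mathcal I\to-\ln\det\Sigma(r)$ and $\xi_i=\chi_i+o_2(1)$. Conditioning (21) on $Y^{i-1}$ now gives $w_i=U_i\chi_{i-1}+o_2(1)$. Hence $Ew_iw_i^T=U_iV_iU_i^T+o(1)$, and (20) follows.

*Step 3: Fidelity and loss for $P\in\mathcal K^{2\tau}$.* We have $Eu_i=Eb_i$ and $E|u_i-q|^3\le E|b_i-q|^3=O(m^{-3/2})$. Taylor's formula gives

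$$E\rho(P,u_i)=D_P+g^T(Eb_i-q)+\frac1{2m\lambda}E[w_i^T(M-I_d)w_i]+o(1/m).$$

By (19) and (20), $\rho_n=D_P-\eta/m+o(1/m)$, which is less than $D$ for large $m$. For $P\in\mathcal K$, (6), (7) and (20) then give

$$\delta_m(P)=\kappa(P,r)+\lambda\eta+o(1).\tag{24}$$

*Step 4: Fidelity for $P\notin\mathcal K^{2\tau}$.* Uniformly over these sources, $ED_{\hat P}=D-\eta+o(1)$. By (17), it suffices to prove, uniformly in $P$, that

$$\rho_n\le\frac1n\sum_iE\rho(\hat P,b_i)+o(1).\tag{25}$$

Suppose first that $\rho$ is continuous. Let $T$ record the mode and, in coarse mode, the cell. Then $\mathcal I\le H(T)+I(X^m;Y^n|T)$, and $H(T)\le K$. In coarse mode, $Y^n$ is independent of $X^m$ given $T$. In fine mode, let $P^\circ$ be a point of $\mathcal K^{3\tau}$ nearest to $P$, so that $|\hat P-P^\circ|\le2|\hat P-P|$. By the conditional form of (1),

$$I(X^m;Y^n|T)\le\sum_iE\big[1\{\text{fine mode}\}\,D(b_i\|q(P^\circ))\big]=o(n).$$

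Pinsker's inequality gives $\frac1n\sum_iE|b_i-u_i|\to0$. Uniform continuity of $\rho$ now implies (25).

For the divergence, convexity gives

$$ED(u_i\|P)\le ED(b_i\|P)=ED(b_i\|\hat P)+\sum_aE\Big[b_i(a)\ln\frac{\hat P(a)}{P(a)}\Big].$$

For large $m$, both modes have $D(b_i\|\hat P)\le D+1$, and hence $b_i(a)\ln(1/\hat P(a))\le K$. In particular, letters with $P(a)=0$ are never produced. We bound the other terms of the last sum using $\ln x\le\min(|x-1|,\sqrt x)$.

If $P(a)\ge m^{-1/2}$, the term is at most $E|\hat P(a)/P(a)-1|\le m^{-1/4}$. If $0<P(a)<m^{-1/2}$, it is at most $(Eb_i(a)^2)^{1/2}$ by the Cauchy–Schwarz inequality, and

$$Eb_i(a)^2\le\Pr\{\hat P(a)>m^{-1/4}\}+(4K/\ln m)^2\le m^{-1/4}+(4K/\ln m)^2.$$

This proves (25). With Step 3, it shows that C1 holds for all large $m$.

*Step 5: Diagonalization.* Take compact sets $\mathcal K_j$ whose interiors increase to $\mathcal R$, and admissible $\eta_j\to0$ with $\lambda\eta_j\le1/j$ on $\mathcal K_j$. Choose increasing thresholds $m_j$ such that, for $m\ge m_j$, the $j$th scheme satisfies C1 and the error terms in (17) and (24) are at most $1/j$ in absolute value. Use that scheme for $m_j\le m<m_{j+1}$. Parts (a) and (c) follow.

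For (b), fix $P\in\mathcal P$ and $D'\in(0,D)$, and take a triple that attains $\bar\phi_P(D')$ in (2). Its average distance from $\hat P$ converges in probability to its average distance from $P$. Therefore $\bar\phi_{\hat P}(D-3\eta_j)\ge\bar\phi_P(D')$ with probability tending to one. Since $H(Y^n|X^m)=\sum_iEH(b_i)$, (17) gives $\liminf H(Y^n|X^m)/n\ge\bar\phi_P(D')$. The concave function $\bar\phi_P$ is continuous at $D>0$, so we may let $D'\uparrow D$. The opposite inequality is [6, Theorem 1]. ∎

## IV. Closed-Form Expressions

Let $0<r<\infty$, and suppose that $M$ commutes with $AA^T$. This holds for every $\rho$ on a binary alphabet. It also holds for the divergence on any alphabet, where $q(a)\propto P(a)^{\lambda/(1+\lambda)}$ and $M=(1+\lambda)I_d$. Let $(\mu_j,a_j^2)$ be the joint eigenvalues of $M$ and $AA^T$, and put $s_j=ra_j^2$.

*Corollary 1:* In this case,

$$\kappa(P,r)=\frac1{2r}\sum_{j=1}^d\ \min_{z>s_j-1}\Big\{\ln\frac{1+z}{1+z-s_j}+\mu_j\big[z-\ln(1+z)\big]\Big\},\tag{26}$$

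and the unique minimizer in the $j$th term is $z_j=\frac12\big[s_j-1+\sqrt{(s_j-1)^2+4s_j/\mu_j}\,\big]$.

*Proof.* Orthogonal changes of basis on the two sides of $A$ preserve (3) and (5), and they can make both $A$ and $M$ diagonal. The system then splits into scalar systems. A component with $a=0$ contributes nothing. For $a\ne0$ and $z>0$, the functions

$$U=\frac{az}s,\qquad C=\frac a{1+zt/r},\qquad V=\frac{a^2t}{1+zt/r},\qquad \Lambda=\frac{\mu z}s(1+zt/r)$$

satisfy all of (3) except possibly the terminal condition, which reads $\mu z(1+z-s)=s$. Substituting them into (5) gives the expression in braces. Its derivative in $z$ has the sign of the increasing function $\mu z-s/(1+z-s)$. The terminal condition therefore selects the unique minimizer. ∎

Steps 2 and 3 of the direct proof use only $\dot V=C^TC$, $C+UV=A$, $V(0)=0$, $V(r)\prec I_d$, and continuity in $P$. They therefore also apply to $U\equiv A$, for which $\Sigma^{-1}=I_d+tA^TA$. This is the bias-corrected plug-in scheme, which has no feedback. Its loss is (26) with $z=s_j$ in place of the minimizer. For the divergence, $\mu_j>1$ and $A\ne0$, so this scheme is strictly suboptimal at every regular source.

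As an example, take the divergence and a binary source with parameter $p<q<1/2$, where $D(q\|p)=D$. With $\theta=\ln\frac{q(1-p)}{p(1-q)}$, implicit differentiation gives

$$a=\frac{\sinh(\theta/2)}{\theta/2},\qquad \mu=\frac1\theta\ln\frac{1-p}p.$$

For $p=0.1$, $q=0.2$ and $n=m$, the total loss $n\bar\phi_P(D)-H(Y^n|X^m)$ tends to about $0.713$ nats for the optimal scheme and $0.815$ nats for the plug-in scheme.

Exact simulation corresponds formally to $a_j=1$ and $\mu_j\to\infty$. For $r<1$, (26) then gives $r\kappa\to\frac d2\ln\frac1{1-r}$, in agreement with the mutual information of exact simulation [3].

## V. The Variational Distance Measure

Parts (a) and (b) of Theorem 2 need no smoothness. The following example shows that the order $1/m$ in part (c) does.

Let $\rho(P,Q)=\frac12\sum_a|P(a)-Q(a)|$ on $\mathcal A=\{0,1,2\}$, let $D=0.05$, and let $P$ range over a small neighborhood of $(0.7,0.25,0.05)$. Put $q=(P(0)-D,\,P(1),\,P(2)+D)$ and $\lambda=\ln(q(0)/q(2))$. The numbers $\sigma_a=\ln q(a)-\frac12\ln(q(0)q(2))$ satisfy $\sigma_0=-\sigma_2=\lambda/2$ and $|\sigma_1|<\lambda/2$. By concavity of $H$,

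$$\ell(Q)\ge\sum_a\Big[\sigma_a(Q(a)-P(a))+\frac\lambda2|Q(a)-P(a)|\Big]\ge|Q(1)-P(1)|/K.$$

Thus $\bar\phi_P(D)=H(q)$ and (6) remains valid. Under C1, the loss per symbol is at least $\frac1{Kn}\sum_iE|u_i(1)-P(1)|$.

Let $\bar b_i$ be the law of $Y_i$ given $(\hat P,Y^{i-1})$. By sufficiency of $\hat P$, this function does not depend on $P$. Since $I(\hat P;Y^n)\le2\ln(m+1)$, Pinsker's inequality gives

$$\frac1n\sum_iE|\bar b_i-u_i|=O\big(\sqrt{(\ln m)/n}\big).$$

For a uniformly chosen $i$, $\bar b_i(1)$ is a randomized estimator of $P(1)$ from $X^m$. By Le Cam's two-point bound, its worst mean absolute error over the neighborhood is at least $m^{-1/2}/K$. Hence, if $n/(m\ln m)\to\infty$, every scheme that satisfies C1 has a worst-case loss per symbol of order at least $m^{-1/2}$ on this neighborhood.

We have not determined the exact second-order term at such corners, at sources that require time-sharing, or for sources with memory.
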